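# A Square-Root Threshold for Approximating the Gain of Optimum Modulo Noise under Probabilistic Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Kadam et al. design the noise for a query with $n+1$ possible answers by solving a Mixed-Integer Linear Program (MILP). The noise is added modulo $n+1$, and its error rate is minimized under $(\epsilon,\delta)$-Probabilistic Differential Privacy (PDP). For $\delta=0$ the optimum is an explicit staircase. What the MILP contributes is therefore the *gain*, the amount by which a positive $\delta$ lowers the error rate. This paper determines how much of the gain can be obtained in polynomial time when the set of query distances is arbitrary. For every fixed rational $e^\epsilon>1$ and every $\gamma>0$, the gain is NP-hard to approximate within a factor $n^{1/2-\gamma}$. A deterministic polynomial-time algorithm approximates it within $O(\sqrt n\log^5 n)$, so the exponent $1/2$ is exact. If the failure probability may be raised to $K\delta$, for a constant $1\le K<e^\epsilon$, the factor $n^{1/(\lfloor K\rfloor+1)-\gamma}$ remains NP-hard. Consequently, the optimum error rate is NP-hard to compute, and the least $\delta$ that permits a given error rate is NP-hard to approximate within any constant factor below $e^\epsilon$.

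**Keywords:** Probabilistic Differential Privacy; Modulo Noise; MILP; Hardness of Approximation; Plünnecke's Inequality

## 1 Introduction

Differential Privacy (DP) [2] protects a record by randomizing the published answer to a query. Many queries, such as a category, a month or a bounded count, have finitely many answers, and the published value should be one of them. One way to ensure this is to number the answers $0,\dots,n$ and add noise modulo $n+1$.

Kadam, Scaglione, Ravi, Peisert, Lunghino and Shumavon [1] optimize the whole Probability Mass Function (PMF) of this noise under PDP [3], which bounds by $\delta$ the probability that the privacy loss exceeds $\epsilon$. The database enters only through the set $\mathcal M$ of differences between the answers on neighboring datasets. They give closed-form expressions when $\mathcal M$ is a single distance or an interval, and a MILP for arbitrary $\mathcal M$. A second MILP minimizes $\delta$ for a prescribed error rate.

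It is natural to ask whether these programs can be replaced by a formula or an efficient algorithm. Under ordinary $(\epsilon,\delta)$-DP the same design problem is a Linear Program (LP). Moreover, the constraints are invariant under translation, so they are far from arbitrary. We show that the MILPs nevertheless cannot be replaced unless P = NP, and we find the exponent of the factor that efficient methods must lose.

### 1.1 Literature review

For $\delta=0$, geometric noise is optimal for counts [4]. Probabilities that decay geometrically with graph distance are optimal on sufficiently symmetric neighbor graphs [5], and the staircase used below is of this kind. Optimal noise under ordinary $(\epsilon,\delta)$-DP has been studied through linear programming [6, 7], and Rassouli and Varasteh [8] recently found the least error rate for bounded counts in closed form. These formulations are convex, whereas PDP is not.

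Hardness is known for computing optimal composition bounds [9] and for verifying that a program is private [10]. Those problems involve distributions on exponentially large spaces, while our input and output have size polynomial in $n$. We are not aware of an earlier hardness result or approximation guarantee for the programs of [1].

Several ingredients of our proofs come from elsewhere. The square-root threshold for set packing is due to Halldórsson, Kratochvíl and Telle [11]. The reduction from independent set to packing with larger capacities, through cliques and Ramsey's theorem, is due to Chekuri and Khanna [12]. Using progression-free sets to exclude unintended configurations goes back to Ruzsa and Szemerédi [13], and appears in complexity theory in [14]. Our algorithm uses exponential prices as in [15], and its analysis uses a sparsity argument from [16] and a lemma of Petridis [17].

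Two steps are specific to this paper. The first realizes a packing problem inside a cyclic group of nearly the least possible size. The second controls noise PMFs that do not correspond to packings, because one privacy violation can lower many masses at once.

### 1.2 Paper contributions

- **Lower bound.** For fixed $\epsilon>0$, the gain is NP-hard to approximate within $n^{1/2-\gamma}$, even when $\mathcal M=-\mathcal M$. A polynomial gap remains when $\delta$ is multiplied by a constant below $e^\epsilon$ (Theorem 1).
- **Consequences for both MILPs.** The optimum error rate is NP-hard to compute, and the least $\delta$ is NP-hard to approximate within any constant below $e^\epsilon$. When $\epsilon$ is part of the input, the $n^{1/2-\gamma}$ bound also holds for the reduction in Mean Squared Error (MSE) (Corollary 1).
- **Matching algorithm.** For every $\mathcal M$ and $\delta$, and for $\epsilon$ bounded away from zero, the gain can be approximated within $O(\sqrt n\log^5 n)$ without relaxing either privacy parameter (Theorem 2).

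### 1.3 Notation

Let $N=n+1$, and identify $[n]=\{0,\dots,n\}$ with $\mathbb Z_N$. Write $[n]_+=\{1,\dots,n\}$ and

$$a=e^{-\epsilon},\qquad \kappa=\frac1{1-a},\qquad \ell=\lceil\log_2N\rceil .$$

Note that $\kappa\ge\max\{1,1/\epsilon\}$. The set of sums of $k$ elements of $A$, with repetition allowed, is $kA$. For a function $g$ and a set $S$, we put $g(S)=\sum_{x\in S}g(x)$.

## 2 Preliminaries

An instance consists of $n$, a nonempty set $\mathcal M\subseteq[n]_+$ of query distances, which we call *shifts*, and rationals $e^\epsilon>1$ and $\delta\in[0,1]$. Polynomial time means polynomial in $n$ and in the bit lengths of these rationals. Every set with $\mathcal M=-\mathcal M$ occurs for an actual query: the sum modulo $N$ of records taken from $\mathcal M$, where neighbors differ by adding or removing a record.

**Definition 1 (PDP for modulo noise [1]).** For $g:[n]\to[0,\infty)$ and $\mu\in\mathcal M$, let

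$$\lambda_\mu(g)=\sum_{x:\ g(x+\mu)<a\,g(x)}g(x).$$

A noise PMF $f$ is $(\epsilon,\delta)$-PDP if $\lambda_\mu(f)\le\delta$ for every $\mu\in\mathcal M$. Its error rate is $1-f(0)$, and $\rho^\star(\delta,\epsilon)$ is the least error rate of such a PMF.

The minimum exists because each $\lambda_\mu$ is lower semicontinuous. We read the auxiliary variables in the MILPs of [1] as one family for each shift, as this definition requires.

Let $d(x)$, the *level* of $x$, be the least number of shifts that sum to $x$. Thus $d(0)=0$, and $d(x)=\infty$ if there is no such sum. Put

$$\sigma(x)=a^{d(x)},\qquad Z=\sigma([n]),$$

where $a^\infty=0$. The *staircase* $\sigma/Z$ is $(\epsilon,0)$-PDP, since $d(x+\mu)\le d(x)+1$. Every $(\epsilon,0)$-PDP PMF satisfies $f\ge f(0)\sigma$. Hence $\rho^\star(0,\epsilon)=1-1/Z$.

**Definition 2 (Gain).** The gain of $f$ is $\Gamma(f)=f(0)-1/Z$. The optimum gain is

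$$\Gamma^\star(\delta)=\rho^\star(0,\epsilon)-\rho^\star(\delta,\epsilon).$$

We use four published results.

**Fact 1 (Zuckerman [18], derandomizing Håstad).** For every $\xi>0$, it is NP-hard to distinguish graphs on $s$ vertices with independence number at least $s^{1-\xi}$ from those with independence number at most $s^\xi$.

**Fact 2 (Behrend [19]).** There are integers $1\le y_1<\dots<y_s\le Y=s^{1+o(1)}$ such that $y_i+y_j=2y_k$ only when $i=j=k$. The construction takes time polynomial in $s$.

**Fact 3 (Erdős and Szekeres [20]).** A graph with no clique of size $B+1$ and no independent set of size $\alpha+1$ has fewer than $\binom{\alpha+B}{B}\le(\alpha+1)^B$ vertices.

**Fact 4 (Petridis [17, Lemma 3.3]).** Let $A$ be a finite subset of an abelian group, let $k\ge2$, and let $\emptyset\ne S\subseteq kA$. Take disjoint copies of $A,2A,\dots,kA$ as layers, and join $x$ to $x+\nu$ in the next layer for each $\nu\in A$. Give each vertex of layer $jA$ the weight $a^{j-1}$. Among the vertex sets that meet every path from the first layer to $S$, one of minimum weight lies in the union of the first layer and $S$.

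Petridis states this for all commutative graphs. The paths from $A$ to $S$ form such a graph [17, Section 2].

## 3 Approximability of the Optimal Additive Noise

### 3.1 Cuts and packings

A PMF can beat the staircase only by falling below $f(0)\sigma$ somewhere. We first describe where this can happen.

Let $V=\{x:1\le d(x)<\infty\}$. For $x\in V$, define its *weight* and its nonempty set of incoming shifts by

$$w(x)=a^{d(x)-1},\qquad R(x)=\{\mu\in\mathcal M:\ d(x-\mu)=d(x)-1\}.$$

For $U\subseteq V$, let

$$\partial_\mu U=\{x\in U:\ \mu\in R(x),\ x-\mu\notin U\}.$$

**Definition 3 (Cut and packing).** A set $U\subseteq V$ is a *$\beta$-cut* if $w(\partial_\mu U)\le\beta$ for all $\mu\in\mathcal M$. A set $T\subseteq V$ is a *$b$-packing* if $w(\{x\in T:\mu\in R(x)\})\le b$ for all $\mu\in\mathcal M$.

A cut is charged only for steps that enter it, while a packing is charged for every incoming step. Cuts give upper bounds on the gain, and packings give mechanisms.

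**Lemma 1.**

(a) Every point of a $\beta$-cut has weight at most $\beta$.

(b) Let $f$ be $(\epsilon,\delta)$-PDP with $f(0)>0$. Then $U_f=\{x:f(x)<f(0)\sigma(x)\}$ is a $(\delta/f(0))$-cut, and $Z-1/f(0)\le a\,w(U_f)$.

*Proof.* (a) A point $x$ of lowest level in the cut has the largest weight, and it lies in $\partial_\mu U$ for every $\mu\in R(x)$.

(b) Clearly $U_f\subseteq V$. If $x\in\partial_\mu U_f$, then $f(x-\mu)\ge f(0)w(x)$ and $f(x)<af(0)w(x)$. So $x-\mu$ contributes at least $f(0)w(x)$ to $\lambda_\mu(f)\le\delta$. The last claim follows from $1\ge f(0)(Z-\sigma(U_f))$. ∎

**Lemma 2.** Let $T$ be a $b$-packing. Suppose that $0\le t\le a(1-a)w(T)$ and $b\le\delta(Z-t)$. Obtain $g$ from $\sigma$ by multiplying its values on $T$ by $1-t/(a\,w(T))$. Then $f=g/(Z-t)$ is an $(\epsilon,\delta)$-PDP PMF, and $\Gamma(f)\ge t/Z^2$.

*Proof.* We have $g([n])=Z-t$, $g(0)=1$ and $a\sigma\le g\le\sigma$. Suppose that $g(x)<ag(x-\mu)$. Since $ag(x-\mu)\le\sigma(x)$, the point $x$ lies in $T$. Also $a\sigma(x)\le g(x)<a\sigma(x-\mu)$, so $\mu\in R(x)$ and $g(x-\mu)\le w(x)$. Summing over such $x$ gives $\lambda_\mu(g)\le b$, and hence $\lambda_\mu(f)\le\delta$. Finally, $1/(Z-t)-1/Z\ge t/Z^2$. ∎

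### 3.2 The lower bound

We want the sets $R(x)$ to encode a hard packing problem. They cannot be chosen freely, because every pair of shifts produces a sum, and each unintended sum is another point at which the PMF might be lowered. The next lemma prescribes the intersections of the sets $R(x)$ at $2s$ points, and makes all other points of level two compete for eight shifts.

**Lemma 3.** Fix an integer $B\ge1$. Let $\mathcal F$ be a family of $(B+1)$-subsets of $[s]_+$ whose union is $[s]_+$. In time polynomial in $s$, one can construct $N\le s^{B+1+o(1)}$, a set of shifts $\mathcal M=-\mathcal M$, and $2s$ distinct points $\pm z_1,\dots,\pm z_s$ of level two, with the following properties.

1. $|\mathcal M|\ge N/7\ge s^2$.
2. $R(-z_i)=-R(z_i)$ and $R(z_i)\cap R(-z_j)=\emptyset$ for all $i,j$.
3. For each $F\in\mathcal F$, the sets $R(z_i)$ with $i\in F$ have a common element. If no member of $\mathcal F$ contains both $i$ and $j$, then $R(z_i)\cap R(z_j)=\emptyset$.
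4. There is a set $\mathcal H$ of eight shifts such that every $x\notin\mathcal M\cup\{0,\pm z_1,\dots,\pm z_s\}$ has level two and satisfies $R(x)\cap\mathcal H\ne\emptyset$.

*Proof.* See Appendix A. ∎

**Theorem 1.** Fix $K\ge1$, let $B=\lfloor K\rfloor$, and fix $0<\gamma<1/(B+1)$. Let $e^\epsilon$ be a rational constant greater than $K$. Given an instance with $\mathcal M=-\mathcal M$ and a rational $\tau>0$, it is NP-hard to distinguish

$$\Gamma^\star(\delta)\ge\tau\qquad\text{from}\qquad \Gamma^\star(K\delta)<\frac{\tau}{n^{1/(B+1)-\gamma}}.$$

The same holds if $e^\epsilon$ is a rational-valued function of $n$, computable in time polynomial in $n$, whose infimum exceeds $K$.

*Proof.* See Appendix B. ∎

Take $K=1$. Unless P = NP, no polynomial-time algorithm can estimate $\Gamma^\star(\delta)$ within a factor $n^{1/2-\gamma}$, or find a feasible PMF whose gain is within that factor.

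**Corollary 1.** The following tasks are NP-hard, even when $\mathcal M=-\mathcal M$.

(a) For fixed rational $e^\epsilon>1$, computing $\rho^\star(\delta,\epsilon)$ with additive error at most $n^{-2}$.

(b) For fixed $K\ge1$ and rational $e^\epsilon>K$, approximating within a factor $K$ the least $\delta$ that permits a given error rate. In particular, every constant factor is NP-hard when $\epsilon$ is part of the input.

(c) With $\epsilon$ part of the input, approximating within $n^{1/2-\gamma}$ the difference between the least MSE under $(\epsilon,0)$-PDP and the least MSE under $(\epsilon,\delta)$-PDP. Here $0<\gamma<1/2$, and the MSE is $\sum_{x=0}^n x^2f(x)$, as in [1].

*Proof.* See Appendix C. ∎

**Remark 1.** For constant $\epsilon$, the hard instances have error rate close to one. The hardness does not depend on this: Theorem 1 also covers $e^\epsilon=10n$, where the error rate is at most $1/11$. In both cases the gain of the hard instances is $O(n^{-3/2})$ in absolute terms. The theorem therefore does not exclude approximating the error rate itself to a fixed accuracy.

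### 3.3 A matching algorithm

If only two levels are present, a $\beta$-cut with $\beta<1$ is a packing. With more levels, a cut may contain many points for which it is never charged. The next lemma shows that commutativity limits this effect. The condition $\beta<1$ corresponds to $f(0)>\delta$, which is the only nontrivial case.

**Lemma 4.** Let $U$ be a $\beta$-cut with $\beta<1$, and let $U_k$ be its set of points of level $k$. For every $k\ge1$ and every $A\subseteq\mathcal M$,

$$w(U_k\cap kA)\le\beta|A|.$$

*Proof.* See Appendix D. ∎

Thus a cut has small weight whenever few shifts generate it. The next result combines this with three greedy packings: if all three have small weight, then few shifts generate the cut, apart from points of negligible weight.

**Proposition 1.** Given a rational $b>0$, one can compute in polynomial time a $b$-packing $T$ with the following property. If $U$ is a $\beta$-cut with $\beta<\min\{1,2b\}$, and $w(x)\le b$ for all $x\in U$, then

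$$w(U)\le222\,\kappa\,\ell^4\sqrt n\;w(T).$$

*Proof.* See Appendix E. ∎

**Theorem 2.** A deterministic polynomial-time algorithm returns, for every instance, an $(\epsilon,\delta)$-PDP PMF $f$ with

$$\Gamma(f)\ge\frac{(1-e^{-\epsilon})^3}{444\,\lceil\log_2(n+1)\rceil^5\sqrt n}\;\Gamma^\star(\delta).$$

*Proof.* See Appendix F. ∎

## 4 Numerical Illustration

Consider the instance in Table 1 of [1], with $n=8$, $\mathcal M=\{1,2,3\}$ and $\epsilon=1.5$. Its positive levels are $\{1,2,3\}$, $\{4,5,6\}$ and $\{7,8\}$. We have $R(6)=\{3\}$, $R(7)=\{1,2,3\}$ and $R(8)=\{2,3\}$. Lemma 2 with $t=a(1-a)w(T)$ gives the following values.

| $T$ | $b$ | $\delta=b/(Z-t)$ | $f(0)$ |
|---|---|---|---|
| $\emptyset$ | $0$ | $0$ | $0.5432$ |
| $\{7,8\}$ | $2a^2$ | $0.0546$ | $0.5483$ |
| $\{6\}$ | $a$ | $0.1238$ | $0.5548$ |

The first and last rows reproduce two columns of that table. The middle row shows that the value $0.5432$, listed there for $\delta=0.1212$, is not optimal under Definition 1. None of our proofs uses the closed forms of [1].

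## 5 Conclusions and Future Work

For fixed $\epsilon$ and arbitrary query distances, the best polynomial-time approximation ratio for the gain of modulo noise is $n^{1/2\pm o(1)}$, unless P = NP. Under the same assumption, no efficiently computable formula gives the optimum noise for all neighborhoods.

Three questions remain open. Does the error rate itself admit a polynomial-time approximation scheme? Is the exponent $1/(\lfloor K\rfloor+1)$ exact for $K\ge2$? Can the dependence of Theorem 2 on $\epsilon$ be removed as $\epsilon\to0$?

## Appendix

### A Proof of Lemma 3

Take $y_1,\dots,y_s$ and $Y$ from Fact 2. Let $L=14Y^{B+1}+1$ and $D=\{2y_1,\dots,2y_s\}$. For $F=\{i_0<\dots<i_B\}\in\mathcal F$ and $i\in F$, define

$$v_F=\sum_{r=1}^B(y_{i_r}-y_{i_0})Y^{r-1},\qquad p_F=y_{i_0}+4Yv_F,\qquad q_{F,i}=2y_i-p_F.$$

We have $1\le v_F<Y^B$, and the base-$Y$ digits of $v_F$ are the differences $y_{i_r}-y_{i_0}$. Each $p_F$ has the form $u+4Yv_F$, and each $q_{F,i}$ has the form $u-4Yv_F$, with $0<u<2Y$. All these numbers have absolute value below $4Y^{B+1}$. Let $\mathcal C$ be the set of them.

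*Claim.* If two of these numbers sum to $2y_k$ modulo $L$, then they are $p_F$ and $q_{F,k}$ for one and the same $F\ni k$.

By the size bound, the congruence is an equality of integers:

$$u+u'-2y_k+4Y(\pm v_F\pm v_{F'})=0.$$

Since $-2Y<u+u'-2y_k<4Y$, we get $u+u'=2y_k$ and $\pm v_F\pm v_{F'}=0$. The signs are therefore opposite, and the two numbers are $p_F$ and $q_{F',j}$ with $v_F=v_{F'}$. Write $F'=\{i'_0<\dots<i'_B\}$ and $j=i'_r$. The two sets have the same differences, so

$$2y_k=y_{i_0}+2y_{i'_r}-y_{i'_0}=y_{i_r}+y_{i'_r}.$$

Fact 2 gives $i_r=i'_r=k$, and equality of the differences then gives $F=F'$. This proves the claim.

The numbers $p_F$ exceed $4Y$ and determine $F$. The numbers $q_{F,i}$ are negative. If $q_{F,i}=q_{F',j}$, then $p_F+q_{F',j}=2y_i$, and the argument above gives $(F',j)=(F,i)$. So all these numbers are distinct modulo $L$, and none lies in $D$.

Let $N=7L$, and identify $\mathbb Z_N$ with $\mathbb Z_7\times\mathbb Z_L$. Put

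$$z_i=(2,2y_i),\qquad \mathcal M^+=(\{1\}\times\mathcal C)\cup(\{2\}\times(\mathbb Z_L\setminus D)),\qquad \mathcal M=\mathcal M^+\cup(-\mathcal M^+).$$

Property 1 holds because $|\mathcal M|\ge2(L-s)\ge L\ge s^2$.

The first coordinate of a shift is $\pm1$ or $\pm2$. Two such values sum to $2$ modulo $7$ only as $1+1$. Since $z_i\notin\mathcal M$ and $i$ lies in some $F$, the claim gives $d(z_i)=2$ and

$$R(z_i)=\{(1,p_F),\ (1,q_{F,i}):\ i\in F\in\mathcal F\}.$$

Properties 2 and 3 follow.

For property 4, fix one $F$, and let $h_1=p_F$ and $h_2=q_{F,i_0}$. Their difference $8Yv_F$ lies strictly between $2Y$ and $L-2Y$, so it is not in $D-D$ modulo $L$. Hence, for every $y\in\mathbb Z_L$, at most one of $y-h_1,y-h_2$ lies in $D$, and at most one lies in $-D$. Let

$$\mathcal H=\pm(\{1,2\}\times\{h_1,h_2\})\subseteq\mathcal M.$$

Take $x$ as in property 4. Its first coordinate is not $\pm2$. If it is $3$ or $-1$, then $x-(1,h_j)\in\mathcal M$ for some $j$. If it is $0$, then $x-(2,h_j)\in\mathcal M$ for some $j$. The cases $-3$ and $1$ follow by negation. In each case $d(x)=2$ and $R(x)$ meets $\mathcal H$. ∎

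### B Proof of Theorem 1

Let $\xi=\gamma/2$. Take a graph from Fact 1 with parameter $\xi/2$, and add $B$ vertices adjacent to all other vertices. Let $s$ be the new number of vertices, which we may assume to be large. The independence number $\alpha$ is unchanged, so either $\alpha\ge s^{1-\xi}$ or $\alpha\le s^\xi$. Every vertex now lies in a clique of size $B+1$.

Apply Lemma 3 to the family of all such cliques, and set

$$\delta=\frac{a}{Z-2sa^2},\qquad \tau=2(1-a)s^{1-\xi}\frac{a^2}{Z^2}.$$

The points $0$ and $\pm z_i$ show that $Z\ge1+2sa^2$, and property 1 shows that $Z\ge as^2$. Therefore

$$\delta\le a\qquad\text{and}\qquad \delta Z\le\frac{a}{1-2/s}.\tag{1}$$

**Case 1: $\alpha\ge s^{1-\xi}$.** Let $I$ be a largest independent set, and let $T=\{\pm z_i:i\in I\}$. By properties 2 and 3, the sets $R(x)$ with $x\in T$ are pairwise disjoint. Thus $T$ is an $a$-packing of weight $2a\alpha$. The value $t=2a^2(1-a)\alpha$ is at most $2sa^2$, so $a\le\delta(Z-t)$. Lemma 2 gives $\Gamma^\star(\delta)\ge t/Z^2\ge\tau$.

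**Case 2: $\alpha\le s^\xi$.** First consider any $\beta$-cut $U$ with $\beta<\min\{1,(B+1)a\}$. By Lemma 1(a) it has no point of level one, so it lies entirely in level two. Hence $\partial_\mu U=\{x\in U:\mu\in R(x)\}$, and this set has at most $B$ points.

By property 4, $U$ has at most $8B$ points other than the $\pm z_i$. By properties 2 and 3, neither $\{i:z_i\in U\}$ nor $\{i:-z_i\in U\}$ contains a clique of size $B+1$. Fact 3 now gives

$$|U|\le2\min\{s,(\alpha+1)^B\}+8B.\tag{2}$$

Let $f$ be an optimal $(\epsilon,K\delta)$-PDP PMF, so that $f(0)\ge1/Z$. By (1),

$$\frac{K\delta}{f(0)}\le\frac{Ka}{1-2/s}<\min\{1,(B+1)a\}$$

for large $s$, because $K<B+1$ and $Ka$ is bounded away from one. So (2) applies to $U_f$. Lemma 1(b) gives $Z-1/f(0)\le a^2|U_f|\le Z/2$, and in particular $f(0)\le2/Z$. It follows that

$$\Gamma^\star(K\delta)=\Big(Z-\frac1{f(0)}\Big)\frac{f(0)}Z\le2|U_f|\frac{a^2}{Z^2}=O(s^{B\xi})\frac{a^2}{Z^2}.$$

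The ratio of $\tau$ to this bound is $\Omega(s^{1-(B+1)\xi})$. Since $n\le s^{B+1+o(1)}$ and $\xi<\gamma$, the ratio exceeds $n^{1/(B+1)-\gamma}$ for large $s$. ∎

### C Proof of Corollary 1

We use the instances of Appendix B.

(a) Take $K=1$ and $\gamma=1/4$. The gain is at least $\tau$ in Case 1 and at most $\tau/2$ in Case 2. For constant $a$, the bound $Z\le N$ gives $\tau n^2\to\infty$. Since $\rho^\star(\delta,\epsilon)=1-1/Z-\Gamma^\star(\delta)$, an estimate with error $n^{-2}$ separates the cases.

(b) Prescribe the error rate $1-1/Z-\tau$. It is nonnegative because $\tau\le2sa^2/Z\le1-1/Z$. The least admissible failure probability is at most $\delta$ in Case 1 and exceeds $K\delta$ in Case 2.

(c) Take $K=1$ and $e^\epsilon=2n^3$. Then $Z\le2$, and the MSE $m_0$ of the staircase is at most $an^3=1/2$. Every PMF satisfies

$$m_0-\sum_{x=0}^nx^2f(x)=\sum_{x=1}^n\big(f(0)\sigma(x)-f(x)\big)(x^2-m_0),\tag{3}$$

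and $x^2/2\le x^2-m_0\le n^2$ for $x\in[n]_+$. In particular, $m_0$ is the least MSE under $(\epsilon,0)$-PDP.

In Case 1, the PMF constructed above has $f(0)\sigma(x)-f(x)\ge a^2/4$ on $T$, and this difference vanishes elsewhere. One of the residues $z_i,-z_i$ is at least $n/2$. So (3) is at least $\alpha a^2n^2/32$.

In Case 2, let $f$ be feasible with (3) positive. Its MSE is below $1/2$, so $f(0)>1/2$, and (1) gives $\delta/f(0)<2a$. Thus (2) applies with $B=1$, and (3) is at most $(2\alpha+10)a^2n^2$.

The two cases differ by a factor $\Omega(s^{1-2\xi})$, which exceeds $n^{1/2-\gamma}$. ∎

### D Proof of Lemma 4

By Lemma 1(a), $U_1=\emptyset$. Fix $k\ge2$ and use induction on $|A|$. There is nothing to prove if $S=U_k\cap kA$ is empty, which includes the case $A=\emptyset$.

Consider a path $x_1,\dots,x_k$ from $A$ to $S$ in the graph of Fact 4. We have $d(x_j)\le j$ and $k=d(x_k)\le d(x_j)+k-j$, so $d(x_j)=j$. The path starts outside $U$ and ends inside $U$. It therefore contains a point of $\partial_\nu U$ for some $\nu\in A$, in the layer given by the level of that point. These vertices meet every path, and their total weight is at most $\beta|A|$.

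By Fact 4, there are $A'\subseteq A$ and $S'\subseteq S$ that together meet every path and satisfy

$$|A'|+w(S')\le\beta|A|.$$

Since $\beta<1$, we have $|A'|<|A|$.

Let $x\in S\setminus S'$, and write it as a sum of $k$ elements of $A$. Any of these summands can be placed first, and the resulting path must meet $A'$. So all of them lie in $A'$, and $x\in kA'$. By induction,

$$w(S)\le w(S')+w(U_k\cap kA')\le w(S')+\beta|A'|\le\beta|A|.\qquad∎$$

### E Proof of Proposition 1

We begin with two standard observations.

*(i) Every $x\in V$ is a sum of $d(x)$ shifts of which at most $\ell$ are distinct* (compare [16]). Among the representations with $d(x)$ summands, choose the one whose multiplicity vector $u$ is lexicographically least. If its support had more than $\ell$ elements, two different subsets $J,J'$ of the support would have the same sum. Both vectors $u\pm(\mathbf 1_J-\mathbf 1_{J'})$ would then be nonnegative and represent $x$. Their lengths average to $d(x)$, so both lengths equal $d(x)$. One of the two vectors precedes $u$, a contradiction.

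*(ii) If $\pi:\mathcal M\to[0,\infty)$ satisfies $\pi(R(x))\ge1$ for all $x$ in a subset of $V$, then some set of at most $2\ell\,\pi(\mathcal M)$ shifts meets all these $R(x)$.* We may assume that the subset is nonempty, so $\pi(\mathcal M)\ge1$. Draw $\lceil\ell\,\pi(\mathcal M)\rceil$ shifts independently, with probabilities proportional to $\pi$. Each of the at most $n$ sets is missed with probability at most $e^{-\ell}<1/n$.

**The algorithm.** Call $c(x)=w(x)/b$ the *size* of $x$, and let $E=\{x\in V:c(x)\le1\}$. By hypothesis $U\subseteq E$. If $c(E)\le1$, return $T=E$.

Otherwise, call $x\in E$ *large* if $c(x)\ge1/(2\ell)$, and *small* if not. Build three sets.

- Sort $E$ by nonincreasing size, and let $T_0$ be the longest prefix of total size at most one.
- Let $T_1$ be a maximal set of large points with $|R(x)|\le\sqrt n$ whose sets $R(x)$ are pairwise disjoint.
- Start with $T_2=\emptyset$ and prices $\pi(\mu)=2^{-\ell}$. While some small $x\notin T_2$ has $\pi(R(x))<1$, add $x$ to $T_2$ and multiply $\pi(\mu)$ by $1+2\ell c(x)$ for every $\mu\in R(x)$.

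The sets $T_0$ and $T_1$ are clearly $b$-packings. For $T_2$, let $\Lambda_\mu$ be the current total size of its points with $\mu\in R(x)$. Since $1+y\ge2^y$ on $[0,1]$, we have $\pi(\mu)\ge2^{-\ell+2\ell\Lambda_\mu}$. A point using $\mu$ is therefore added only while $\Lambda_\mu<1/2$, and afterwards $\Lambda_\mu<1$. So $T_2$ is a $b$-packing as well.

Return the set $T$ of greatest size among the three, and put $P=c(T)$. The first point omitted from $T_0$ has size at most $c(T_0)$ and does not fit. Hence $P\ge c(T_0)>1/2$.

**Two hitting sets.** We have $|T_1|\le2\ell P$. So the union of the sets $R(x)$ with $x\in T_1$ has at most $2\ell\sqrt nP$ elements. By maximality, it meets $R(x)$ for every large $x$ with $|R(x)|\le\sqrt n$. For the other large points, apply (ii) with the constant price $n^{-1/2}$, which adds at most $2\ell\sqrt n\le4\ell\sqrt nP$ shifts. We obtain a set $H_1$ that meets $R(x)$ for every large $x$, with

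$$|H_1|\le6\ell\sqrt nP.$$

In the construction of $T_2$, the total price starts below one, and adding $x$ raises it by at most $2\ell c(x)$. It ends at most $1+2\ell P\le4\ell P$. By (ii) and the stopping rule, there is a set $H_2$ that meets $R(x)$ for every small $x\notin T_2$, with

$$|H_2|\le8\ell^2P.$$

**Few shifts generate the cut.** Let $U'=\{x\in U:c(x)\ge n^{-1/2}\}$. Then $c(U\setminus U')\le\sqrt n\le2\sqrt nP$.

For $x\in U'\setminus T_2$, choose $\mu(x)\in R(x)$, taking it from $H_1$ if $x$ is large and from $H_2$ if $x$ is small. Call $x\in U'$ a *root* if $x\in T_2$ or $x-\mu(x)\notin U$. If $x$ is not a root, then $x-\mu(x)$ lies one level lower and has greater size, so it belongs to $U'$. Repeating this step leads from every point of $U'$ to a root.

At most $\sqrt nP$ roots lie in $T_2$. Any other root $x$ lies in $\partial_{\mu(x)}U$, and each set $\partial_\mu U$ has size at most $\beta/b<2$. Hence at most $4\ell|H_1|$ of the other roots are large, and at most $2\sqrt n|H_2|$ are small. In total there are at most $41\ell^2\sqrt nP$ roots.

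Let $A$ consist of $H_1$, $H_2$ and the at most $\ell$ shifts that (i) provides for each root. Then

$$|A|\le55\ell^3\sqrt nP,$$

and every $x\in U'$ is a sum of $d(x)$ elements of $A$. By Lemma 4, each level of $U'$ has size at most $2|A|$. Sizes in $U'$ lie in $[n^{-1/2},1]$, so $U'$ occupies at most $1+(\ln n)/(2\epsilon)\le2\kappa\ell$ levels. Therefore

$$c(U)\le220\,\kappa\ell^4\sqrt nP+2\sqrt nP\le222\,\kappa\ell^4\sqrt nP.\qquad∎$$

### F Proof of Theorem 2

The algorithm returns the best of the following PMFs.

1. The staircase.
2. If $\delta\ge1/N$, the PMF from [1] with $f(0)=\delta$ and $f(x)=(1-\delta)/n$ for $x\ne0$. It is feasible because only $x=0$ can contribute to $\lambda_\mu(f)$.
3. For each $b=ja^{k-1}\le\delta Z$ with $j,k\in[n]_+$, the PMF of Lemma 2, where $T$ is the packing of Proposition 1 and $t=\min\{a(1-a)w(T),\ Z-b/\delta\}$.

All these PMFs are $(\epsilon,\delta)$-PDP. There are at most $n^2+2$ of them, and all numbers involved have polynomial bit length.

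Let $f^\star$ be optimal, and assume that $\Gamma^\star(\delta)>0$. If $f^\star(0)\le\delta$, then $\delta>1/Z\ge1/N$ and the second candidate is optimal. So assume that $f^\star(0)>\delta$, and put

$$U=U_{f^\star},\qquad t^\star=Z-\frac1{f^\star(0)},\qquad \beta=\max_{\mu\in\mathcal M}w(\partial_\mu U).$$

By Lemma 1(b), $0<t^\star\le a\,w(U)$ and $\beta\le\delta/f^\star(0)<1$.

Let $k$ be the lowest level in $U$. Then $a^{k-1}\le\beta\le na^{k-1}$. The number $b=\lfloor\beta/a^{k-1}\rfloor a^{k-1}$ satisfies $b\le\beta<2b$, and $w(x)\le b$ on $U$. Moreover, $Z-b/\delta\ge t^\star>0$, so the algorithm tries this $b$. By Proposition 1, the corresponding value of $t$ satisfies

$$t\ge\frac{t^\star}{222\,\kappa^2\ell^4\sqrt n}.\tag{4}$$

It remains to bound $Zf^\star(0)$. Since $U$ has no point of level one, $1/f^\star(0)\ge1+a|\mathcal M|$. By Lemma 4 with $A=\mathcal M$, each level of $U$ has weight at most $|\mathcal M|$. There are at most $\kappa\ell$ levels between $2$ and $1+\kappa\ell$, and each point of a higher level has weight at most $a^{\kappa\ell}\le e^{-\ell}<1/n$. Thus

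$$t^\star\le a(\kappa\ell|\mathcal M|+1)\le\frac{\kappa\ell}{f^\star(0)},$$

and so $Zf^\star(0)=1+t^\star f^\star(0)\le2\kappa\ell$. Combining this with (4) and Lemma 2, the returned PMF $f$ satisfies

$$\Gamma^\star(\delta)=\frac{t^\star f^\star(0)}{Z}\le2\kappa\ell\,\frac{t^\star}{Z^2}\le444\,\kappa^3\ell^5\sqrt n\;\Gamma(f).\qquad∎$$

## References

[1] S. Kadam, A. Scaglione, N. Ravi, S. Peisert, B. Lunghino, A. Shumavon. Optimum noise mechanism for differentially private queries in discrete finite sets. *Cybersecurity* 7:54 (2024). arXiv:2111.11661.

[2] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC (2006).

[3] A. Machanavajjhala, D. Kifer, J. Abowd, J. Gehrke, L. Vilhuber. Privacy: theory meets practice on the map. ICDE (2008).

[4] A. Ghosh, T. Roughgarden, M. Sundararajan. Universally utility-maximizing privacy mechanisms. *SIAM J. Comput.* 41 (2012).

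[5] M. Alvim, M. Andrés, K. Chatzikokolakis, P. Degano, C. Palamidessi. Differential privacy: on the trade-off between utility and information leakage. FAST (2011).

[6] Q. Geng, P. Viswanath. Optimal noise adding mechanisms for approximate differential privacy. arXiv:1305.1330.

[7] A. Selvi, H. Liu, W. Wiesemann. Differential privacy via distributionally robust optimization. arXiv:2304.12681.

[8] B. Rassouli, M. Varasteh. Differentially private consistent release of counting queries. arXiv:2607.10952.

[9] J. Murtagh, S. Vadhan. The complexity of computing the optimal composition of differential privacy. arXiv:1507.03113.

[10] M. Gaboardi, K. Nissim, D. Purser. The complexity of verifying loop-free programs as differentially private. arXiv:1911.03272.

[11] M. Halldórsson, J. Kratochvíl, J. A. Telle. Independent sets with domination constraints. *Discrete Appl. Math.* 99 (2000).

[12] C. Chekuri, S. Khanna. On multidimensional packing problems. *SIAM J. Comput.* 33 (2004).

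[13] I. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18 (1978).

[14] H. Dell, D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *J. ACM* 61 (2014).

[15] B. Awerbuch, Y. Azar, S. Plotkin. Throughput-competitive on-line routing. FOCS (1993).

[16] F. Eisenbrand, G. Shmonin. Carathéodory bounds for integer cones. *Oper. Res. Lett.* 34 (2006).

[17] G. Petridis. Plünnecke's inequality. *Combin. Probab. Comput.* 20 (2011). arXiv:1101.2532.

[18] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory Comput.* 3 (2007).

[19] F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* 32 (1946).

[20] P. Erdős, G. Szekeres. A combinatorial problem in geometry. *Compositio Math.* 2 (1935).
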